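# A SHORT PROOF OF THE $L_p$-CONSISTENCY OF MULTIVARIATE DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Abstract

One elementary inequality is shown to give both the mean and the strong $L_p$-consistency, $1\le p<\infty$, of the kernel estimate of a density in $L_p(R^m)$. The kernel may be any bounded density. The bandwidth $a_n\to0$ must satisfy $na_n^m\to\infty$ for mean consistency and $na_n^m/\log n\to\infty$ for strong consistency. Under the latter condition the same inequality covers $p=\infty$, for uniformly continuous densities and kernels of bounded variation vanishing at infinity. This reproves the two consistency theorems of Ahmad (1982), with one correction: for $p=\infty$ his first theorem omits a regularity condition on the kernel, without which it is false.

*Key words and phrases:* Kernel density estimate, $L_p$-consistency, exponential moment.

## 1. Introduction

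The kernel estimate goes back to Rosenblatt [13] and Parzen [12], and in several dimensions to Cacoullos [4]. Ahmad [1] stated its consistency in every $L_p$ norm, in the mean (his Theorem 1) and with probability one (his Theorem 2). For $p=1$, Devroye [6] later obtained strong consistency under minimal conditions. Necessary and sufficient conditions for general $p$ are the subject of a report by Bai and Chen [2], which we have not been able to consult.

Let $X_1,X_2,\dots$ be independent random vectors in $R^m$ with density $f$. Throughout, $k$ is a bounded Borel probability density on $R^m$, and $0<a=a_n\to0$. The estimate is

$$\hat f(x)=(na^m)^{-1}\sum_{i=1}^n k[(x-X_i)/a]. \tag{1.1}$$

For $p=\infty$ only, we need one of the following conditions.

**(F)** $k(u)=\int e^{it'u}g(t)\,dt$ for all $u$, with $g$ integrable.

**(V)** $|k(u)-k(v)|\le\sum_{j=1}^m|H(u_j)-H(v_j)|$ for all $u,v$, with $H$ bounded and nondecreasing.

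Condition (F) underlies the Fourier argument of [12] and [4], and is used tacitly in formula (2.7) of [1]. Condition (V) holds for the kernels of bounded variation considered in [1]; see Remark 1.

**DEFINITION 1.1.** The estimate is *mean $L_p$-consistent* if $\mathrm E\|\hat f-f\|_p\to0$, and *strongly $L_p$-consistent* if $\|\hat f-f\|_p\to0$ with probability one. Here $\|\cdot\|_\infty$ is the supremum norm, and the probability space is taken to be complete.

The shortest route to these properties that we know from the literature uses several tools. For $p>2$ it needs a moment inequality such as Rosenthal's [14]; see Bretagnolle and Huber [3], and for related methods Mason [10] and Roycraft, Krebs and Polonik [15, Appendix C]. For $1<p\le2$ it uses the variance and interpolation, and for $p=1$ Scheffé's identity [17]. Strong consistency then requires a concentration inequality for the norm, obtained from martingale differences as in Devroye [7]. The case $p=\infty$ is treated with bounds for empirical processes; see Nadaraya [11], Rüschendorf [16] and Einmahl and Mason [8].

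Our aim is to replace the moment inequality, the interpolation, the martingale argument and the empirical process bounds by one lemma with a proof of a few lines. At each $x$ we allow an error $\varepsilon\,\mathrm E\hat f(x)+\varepsilon$. Every moment of the excess over this allowance is exponentially small and carries a factor $\mathrm E\hat f(x)$. That factor makes the bound integrable in $x$, and the exponential makes it summable in $n$.

The closest earlier work is that of Goldenshluger and Lepski [9, Theorem 1]. For continuous kernels of compact support, they integrate the excess of the error over a majorant of Bernstein type. The idea of integrating an excess is found there, and our exponential moment calculation is the classical one of Bernstein and Chernoff [5]. What we add is the observation that, with an affine majorant, the function $e^w-1-w$ supplies the integrable factor at once. We claim novelty only for the proof.

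Section 2 proves the consistency theorems. Apart from standard facts of integration theory, including the continuity of translation in $L_p$, nothing is quoted. Section 3 notes a rate that follows from the same calculation.

## 2. $L_p$-consistency

Write $y_+=\max(y,0)$. Given $0<\varepsilon\le1$, define the *excess* of a nonnegative random variable $S$ by

$$R(S)=(|S-\mathrm ES|-\varepsilon\,\mathrm ES-\varepsilon)_+ .$$

**LEMMA 1.** *Let $S$ be a finite sum of independent random variables with values in $[0,b]$, where $0<b\le\varepsilon^2/2$. Then for $1\le p<\infty$,*

$$\mathrm E\,R(S)^p\le4p^p e^{-\varepsilon^2/b}\,\mathrm ES. \tag{2.1}$$

PROOF. Put $\lambda=\pm\varepsilon/b$, $\tau=\varepsilon^2/b$ and $W_\pm=\lambda(S-\mathrm ES)-\tau\,\mathrm ES$. Since $e^y\le1+y+y^2$ for $|y|\le1$, each summand $Y$ satisfies

$$\mathrm Ee^{\lambda Y}\le1+\lambda\,\mathrm EY+\lambda^2b\,\mathrm EY\le e^{(\lambda+\tau)\mathrm EY}.$$

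Multiplying these bounds gives $\mathrm Ee^{W_\pm}\le1$. Hence, for the nonnegative function $\psi(w)=e^w-1-w$,

$$\mathrm E\,\psi(W_\pm)\le-\mathrm EW_\pm=\tau\,\mathrm ES. \tag{2.2}$$

For $w\ge\tau\ge2$ we have $(w-\tau)^p\le p^pe^{w-\tau}$ and $e^w\le2\psi(w)$. So $(w-\tau)_+^p\le2p^pe^{-\tau}\psi(w)$ for all real $w$. As $R(S)=(b/\varepsilon)\max_\pm(W_\pm-\tau)_+$, (2.2) yields

$$\mathrm E\,R(S)^p\le4p^pe^{-\tau}(b/\varepsilon)^p\,\tau\,\mathrm ES.$$

Finally, $(b/\varepsilon)^p\tau\le(b/\varepsilon)\tau=\varepsilon\le1$. ∎

**THEOREM 1.** (i) *If $f\in L_p$, $1\le p<\infty$, and $na_n^m\to\infty$, then $\mathrm E\|\hat f-f\|_p^p\to0$. In particular, $\hat f$ is mean $L_p$-consistent.*

(ii) *Let $f$ be uniformly continuous. Suppose that either (V) holds and $na_n^m/\log n\to\infty$, or (F) holds and $na_n^{2m}\to\infty$. Then $\hat f$ is mean $L_\infty$-consistent.*

PROOF. Let $\mu(x)=\mathrm E\hat f(x)=\int f(x-au)k(u)\,du$ and $D=|\hat f-\mu|$. Both $\hat f$ and $\mu$ are densities. Minkowski's inequality gives $\|\mu\|_p\le\|f\|_p$ and

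$$B_n:=\|\mu-f\|_p\le\int\|f(\cdot-au)-f\|_p\,k(u)\,du\to0,$$

the limit following from continuity of translation and dominated convergence. This applies also in (ii), since a uniformly continuous density is bounded. Fix $0<\varepsilon\le1$. Below, $n$ is large enough for Lemma 1 to apply.

(i) For each $x$, $\hat f(x)$ is a sum as in Lemma 1, with $b=b_n=\|k\|_\infty/(na^m)\to0$. Put $R_n(x)=R(\hat f(x))$. Integrating (2.1) over $x$ gives

$$\mathrm E\|R_n\|_p^p\le4p^pe^{-\varepsilon^2/b_n}. \tag{2.3}$$

The rest is deterministic. By the definition of $R_n$,

$$D\le\varepsilon\mu+\min(D,\varepsilon)+R_n .$$

If $p>1$, we use $\int\min(D,\varepsilon)^p\le\varepsilon^{p-1}\int D\le2\varepsilon^{p-1}$ to get

$$\|D\|_p\le\varepsilon\|f\|_p+2\varepsilon^{1-1/p}+\|R_n\|_p .$$

If $p=1$, note that $(\mu-\hat f)_+\le\min(\mu,D)\le\varepsilon\mu+\min(\mu,\varepsilon)+R_n$. Since $\int\hat f=\int\mu$,

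$$\|D\|_1=2\int(\mu-\hat f)_+\le2\varepsilon+2\int\min(f,\varepsilon)+2B_n+2\|R_n\|_1 .$$

In both cases

$$\|\hat f-f\|_p\le\delta(\varepsilon)+3B_n+2\|R_n\|_p, \tag{2.4}$$

where $\delta(\varepsilon)$ is nonrandom, does not depend on $n$, and tends to $0$ with $\varepsilon$. By (2.3), $\limsup_n(\mathrm E\|\hat f-f\|_p^p)^{1/p}\le\delta(\varepsilon)$. Let $\varepsilon\to0$.

(ii) Assume (V). We sum (2.1) over a grid instead of integrating it. We may suppose that $0\le H\le V$, where $mV\ge\|k\|_\infty$. Put $\beta=mV/(na^m)$.

The function $r\mapsto\mathrm EH[(r-X_{1j})/a]$ is nondecreasing with values in $[0,V]$. It is continuous, because $X_{1j}$ has a density and $H$ has only countably many discontinuities. So the $j$-th axis splits into at most $n$ intervals, over each of which this function increases by at most $V/n$. Products of these intervals cover $R^m$ by at most $n^m$ boxes.

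For such a box $Q$, with sides running from $s_j$ to $t_j$, choose $x_Q\in Q$ and put

$$T_Q=(na^m)^{-1}\sum_{i=1}^n\sum_{j=1}^m\bigl\{H[(t_j-X_{ij})/a]-H[(s_j-X_{ij})/a]\bigr\},$$

using the limits of $H$ at infinite endpoints. Both $T_Q$ and $\hat f(x_Q)$ are sums of $n$ independent variables with values in $[0,\beta]$. Their means are at most $\beta$ and $\|f\|_\infty$ respectively.

For $x\in Q$, (V) gives $|\hat f(x)-\hat f(x_Q)|\le T_Q$, and hence $|\mu(x)-\mu(x_Q)|\le\beta$. Thus $D(x)\le D(x_Q)+T_Q+\beta$. Also

$$D(x_Q)\le\varepsilon\|f\|_\infty+\varepsilon+R(\hat f(x_Q)),\qquad T_Q\le2\beta+\varepsilon+R(T_Q).$$

With $Z_n=\sum_Q\{R(\hat f(x_Q))+R(T_Q)\}$, it follows that

$$\|\hat f-f\|_\infty\le\varepsilon(\|f\|_\infty+2)+3\beta+B_n+Z_n. \tag{2.5}$$

Lemma 1 with $p=1$, together with $\beta\log n\to0$, gives

$$\mathrm EZ_n\le4n^m(\|f\|_\infty+\beta)e^{-\varepsilon^2/\beta}=O(n^{-2}). \tag{2.6}$$

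Take expectations in (2.5), and let $n\to\infty$ and then $\varepsilon\to0$.

Under (F) we repeat Parzen's argument [12]. The variable $\eta_n(t)=n^{-1}\sum_{l=1}^n e^{-it'X_l/a}$ has variance at most $1/n$, and $\hat f(x)=a^{-m}\int e^{it'x/a}g(t)\eta_n(t)\,dt$. Therefore

$$\mathrm E\|D\|_\infty\le a^{-m}\int|g(t)|\,\mathrm E|\eta_n(t)-\mathrm E\eta_n(t)|\,dt\le\|g\|_1(na^{2m})^{-1/2}\to0.\qquad∎$$

**THEOREM 2.** *Assume that $na_n^m/\log n\to\infty$.*

(i) *If $f\in L_p$, $1\le p<\infty$, then $\hat f$ is strongly $L_p$-consistent.*

(ii) *If $f$ is uniformly continuous and (V) holds, then $\hat f$ is strongly $L_\infty$-consistent.*

PROOF. The bounds (2.3) and (2.6) are summable in $n$. Hence, with probability one, $\|R_n\|_p\to0$ in case (i) and $Z_n\to0$ in case (ii), simultaneously for $\varepsilon=1,\frac12,\frac13,\dots$. Apply (2.4) and (2.5). ∎

*Remark 1.* We compare the hypotheses with those of [1], where $k$ is also required to satisfy $\|u\|k(u)\to0$ at infinity. Theorem 1(i) contains Theorem 1(i) of [1].

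Theorem 2 of [1] assumes that $\sum_n\exp(-\varepsilon na_n^{2m})<\infty$ for every $\varepsilon>0$. This forces $na_n^{2m}\to\infty$, so that eventually $na_n^m\ge\sqrt n$, and our bandwidth condition follows.

That theorem also assumes that $k$ has bounded variation, which our part (i) does not need. For part (ii) we understand the term in Vitali's sense, which is implied by that of Hardy and Krause. That is, the sums of absolute mixed differences of $k$ over finite families of nonoverlapping boxes are bounded.

Such a kernel satisfies (V) if it vanishes at infinity. Indeed, let $H_j(r)$ be the supremum of these sums over boxes in the half-space $\{u:u_j\le r\}$. Suppose that $u$ and $v$ differ only in that $v_j<u_j$. Consider the box with $j$-th side $[v_j,u_j]$ and other sides $[-L,u_i]$. Its mixed difference is at most $H_j(u_j)-H_j(v_j)$ in absolute value, and tends to $k(u)-k(v)$ as $L\to\infty$. Changing one coordinate at a time gives (V) with $H=\sum_jH_j$. Thus Theorem 2 contains both parts of Theorem 2 of [1].

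*Remark 2.* Theorem 1(ii) of [1], which is quoted there from [4], is printed with the condition $na_n^{2m}\to\infty$ but with no regularity condition on $k$. We have proved it under either (F) or (V). As printed, it is false.

To see this, let $G$ be a dense open subset of $R^m$ of Lebesgue measure at most $\frac12$. Let $C=(-\frac12,\frac12)^m$, and let $k$ be the uniform density on $G\cap C$. This kernel is bounded and has bounded support. Let $\tilde f$ be the estimate with kernel $1_C$.

On the dense open set $\bigcap_{i\le n}(X_i+aG)$ we have $\hat f\ge2\tilde f$. For any $x_0$ we have $\tilde f\ge\tilde f(x_0)$ near $x_0$, since $C$ is open. So $\|\hat f\|_\infty\ge2\tilde f(x_0)$, even for the essential supremum. If $f$ is uniformly continuous, then $\mathrm E\tilde f(x_0)\to f(x_0)$. Taking the supremum over $x_0$ gives

$$\liminf_n\mathrm E\|\hat f-f\|_\infty\ge\|f\|_\infty>0$$

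for every sequence $a_n\to0$.

## 3. Rates of convergence

Inequality (2.2) does not require $b\le\varepsilon^2/2$. It therefore also gives the familiar order of the random error for $p\ge2$ (cf. [3], [10]), again without Rosenthal's inequality.

**THEOREM 3.** *Let $f\in L_p$, $2\le p<\infty$, and suppose that $b_n=\|k\|_\infty/(na_n^m)\le1$. Then*

$$(\mathrm E\|\hat f-f\|_p^p)^{1/p}\le\|\mathrm E\hat f-f\|_p+(\|f\|_p+2p)\,b_n^{1/2}. \tag{3.1}$$

PROOF. We have $w_+^p\le2p^p\psi(w)$ for all $w$. For $w\ge2$ this follows as in Lemma 1, and for $0\le w\le2$ it follows from $w^2\le2\psi(w)$.

Apply (2.2) to $S=\hat f(x)$ with $\varepsilon=b_n^{1/2}$, so that $\tau=1$, and integrate over $x$. Since $D-\varepsilon\mu=\varepsilon\max_\pm W_\pm$, we obtain

$$\mathrm E\|(D-\varepsilon\mu)_+\|_p^p\le4p^p\varepsilon^p .$$

Minkowski's inequality and $4^{1/p}\le2$ now give (3.1). ∎

If the bias in (3.1) is $O(a_n^M)$, the choice $a_n=n^{-1/(2M+m)}$ gives the rate $n^{-M/(2M+m)}$. We do not reprove the dimension-free rates stated in Section 3 of [1], and Theorem 3 there in fact fails for $m\ge2$. Take $f$ and $k$ standard normal, $M=2$, and $a_n=n^{-1/(5m)}$ as prescribed there. By Jensen's inequality, $\mathrm E\|\hat f-f\|_p\ge\|\mathrm E\hat f-f\|_p$. The right side has exact order $a_n^2=n^{-2/(5m)}$, which exceeds the asserted order $n^{-2/5}$.
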